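# A Short Proof for Supremal Relatively Coobservable Sublanguages of Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Zhang and Wonham proved that a specification inside a fixed ambient language has a supremal relatively coobservable sublanguage, and that for regular data this sublanguage is the output of an algorithm that cycles through the supervisors. The difficulty lies in the computation for one supervisor, which they cite from earlier work. We give a short, self-contained proof in which one cut-and-paste argument replaces the convergence analysis of that computation. The assertion about the output holds whenever the algorithm halts. Contrary to a claim accompanying the original theorem, this proviso cannot be removed: for an eight-state plant with two supervisors, the supremal sublanguage is not regular.

## I. Introduction

Relative coobservability was introduced by Cai, Zhang and Wonham [1] as a decentralized form of their relative observability [2]. It implies the coobservability of Rudie and Wonham [6], and has the advantage of surviving unions. The main result of [1] has two parts: the supremal relatively coobservable sublanguage exists (Theorem 1), and the output of a round-robin algorithm marks it (Theorem 2). Each step of that algorithm must produce a finite generator for the supremal sublanguage of a single supervisor. For this, [1] refers to [2].

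In this paper we prove both theorems, including the single-supervisor step, from textbook facts on regular languages [8]. The number of supervisors, their event sets and the ambient language are as general as in [1], and the specification need not be prefix-closed. The idea is to examine the supremal language directly. We sort strings into finitely many types and let strings of equal type exchange their continuations. The resulting language is still admissible, so by supremality nothing has been added. The types therefore bound the number of states, and a finite search finds the generator.

The earlier treatments of the single-supervisor step approximate the supremal language from above. In [2], a generator is put into a normal form and then pruned, by means of a state-based reformulation of relative observability. Alves, Carvalho and Basilio [4] give a more efficient algorithm. Closest to our proof is [3], which characterizes the supremal language as a fixpoint, proves finite convergence by an induction on Nerode equivalences and a theorem on support relations, and then shows that the operator is computable.

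Our proof needs no normal form, fixpoint operator or convergence argument. Its types adapt the uncertainty sets of [2], [3], which go back to Cho and Marcus [5]. What we add is to record in the type whether a string is a prefix of the supremal language itself, and then to appeal to supremality. The brief arguments for closure under union and for the outer loop are essentially those of [1].

One correction to [1] is necessary. The paragraph before its Theorem 2 asserts that the algorithm always terminates. This is false for two supervisors, and no other algorithm can always return a finite generator either, because the supremal language may be nonregular. We prove Theorem 2 as it is worded, as a statement about the output. If it is read as also promising termination, we refute it.

Section II fixes the definitions, and Section III contains the whole proof. Section IV gives the counterexample, and Section V concludes. An appendix, not needed for the theorems, performs the single-supervisor step in single-exponential time.

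## II. Relative Coobservability

A *generator* is a finite deterministic automaton over the finite event set $\Sigma$, with a partial transition function. The plant $\mathbf G$ is a generator with marked behavior $L_m(\mathbf G)$ and closed behavior $L(\mathbf G)=\overline{L_m(\mathbf G)}$. Here $\overline X$ is the set of prefixes of strings in $X$, and we write $s\le t$ when $s$ is a prefix of $t$.

Supervisor $i\in\{1,\dots,N\}$ controls $\Sigma_{c,i}\subseteq\Sigma$ and observes $\Sigma_{o,i}\subseteq\Sigma$. The projection $P_i$ erases the events outside $\Sigma_{o,i}$. Fix an ambient language $C\subseteq L_m(\mathbf G)$, and for each event $\sigma$ put
$$D_\sigma:=\{r\in\overline C\mid r\sigma\in L(\mathbf G)\}.$$

**Definition 1** ([1, Definition 1 and (12)]). A language $X\subseteq C$ is *$i$-observable* if, for all $\sigma\in\Sigma_{c,i}$ and $r,r'\in\Sigma^*$,
$$r\sigma\in\overline X,\quad r'\in D_\sigma,\quad P_ir=P_ir'\quad\Longrightarrow\quad r'\sigma\in\overline X.\tag{1}$$
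It is *relatively coobservable*, or *$\overline C$-coobservable*, if it is $i$-observable for every $i$.

For regular $C$ and $X$, condition (1) is decidable, since it is an inclusion between regular languages that can be constructed from the data:
$$\bigl(D_\sigma\cap P_i^{-1}P_i\{r\mid r\sigma\in\overline X\}\bigr)\sigma\subseteq\overline X.\tag{2}$$

**Remark 1.** The definition in [2], [3] differs from that in [1]. It imposes (1) for all events, and also requires that $r\in X$, $r'\in\overline C\cap L_m(\mathbf G)$ and $P_ir=P_ir'$ imply $r'\in X$. This is a special case of Definition 1: append a new observable event $\#$ to every string of $X$, $C$ and $L_m(\mathbf G)$, and take $\Sigma_{c,i}=\Sigma\cup\{\#\}$. The extra requirement is then (1) for $\sigma=\#$. Our proof thus covers both conventions.

## III. Supremal Relatively Coobservable Sublanguage and Algorithm

We begin with existence, which needs no regularity.

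**Proposition 1.** Any union of $i$-observable languages is $i$-observable.

*Proof.* A prefix $r\sigma$ of the union is a prefix of some member. By (1), every required string $r'\sigma$ is a prefix of that same member. $\square$

Let $\mathcal O(K,C)$ be the family of $\overline C$-coobservable sublanguages of $K$. It contains $\emptyset$, and by Proposition 1 it contains the union of all its members. This proves the first theorem.

**Theorem 1.** For $K\subseteq C\subseteq L_m(\mathbf G)$, the family $\mathcal O(K,C)$ is nonempty and has a largest member $\sup\mathcal O(K,C)$.

For the same reason, every $H\subseteq C$ has a largest $i$-observable sublanguage $S_i(H)$. We now show how to compute it.

Let $C$ and $H$ be marked by generators $\mathbf C$ and $\mathbf H$. Complete each of $\mathbf G,\mathbf C,\mathbf H$ with a dump state and form their product. Let $n$ be its number of states, and $y(s)$ the state reached by $s\in\Sigma^*$. If $y(s)=y(t)$, then for all $w$ and $\sigma$,
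$$sw\in H\iff tw\in H,\qquad sw\in D_\sigma\iff tw\in D_\sigma.\tag{3}$$

**Proposition 2.** For regular $H\subseteq C$ and $C$ as above, $S_i(H)$ is marked by a generator with at most $n4^n$ states, which can be computed from $\mathbf G,\mathbf C,\mathbf H$.

*Proof.* Write $S=S_i(H)$ and $P=P_i$. The *color* $c(s)$ of a string $s$ consists of the state $y(s)$ and one bit telling whether $s\in\overline S$. Its *type* is
$$\tau(s):=\bigl(c(s),\ \{c(s')\mid Ps'=Ps\}\bigr).$$
Let strings of equal type exchange continuations:
$$S':=\{tw\mid sw\in S\text{ for some }s\text{ with }\tau(s)=\tau(t)\}.$$
Taking $t=s$ gives $S\subseteq S'$, and (3) gives $S'\subseteq H$.

We check that $S'$ is $i$-observable. Let $r\sigma\le tw$, where $sw\in S$, $\tau(s)=\tau(t)$ and $\sigma\in\Sigma_{c,i}$. Let $r'\in D_\sigma$ satisfy $Pr'=Pr$. There are two cases.

(i) *$r\sigma\le t$.* Since $s\in\overline S$ and $c(t)=c(s)$, we have $t\in\overline S$. Hence $r\sigma\in\overline S$, and (1) for $S$ gives $r'\sigma\in\overline S\subseteq\overline{S'}$.

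(ii) *$r=tu$ with $u\sigma\le w$.* Split $r'=t'u'$ so that $Pt'=Pt$ and $Pu'=Pu$. As $\tau(s)=\tau(t)$, some $s'$ satisfies $Ps'=Ps$ and $c(s')=c(t')$. Then $\tau(s')=\tau(t')$, because the second component of a type depends only on the projection. Now $su\sigma\in\overline S$, $P(su)=P(s'u')$, and $s'u'\in D_\sigma$ by (3). So (1) for $S$ gives $s'u'\sigma w'\in S$ for some $w'$. Replacing $s'$ by $t'$ yields $r'\sigma w'\in S'$.

By supremality, $S'=S$. Thus strings of equal type have the same continuations in $S$. There are $2n$ colors, so the strings of $\overline S$ have at most $n\cdot2^{2n}$ types. By the Myhill–Nerode theorem, $S$ is marked by a generator with at most $n4^n$ states.

To find it, list the generators with at most $n4^n$ states. Using (2), keep those that mark an $i$-observable sublanguage of $H$, and select one whose marked language contains all the others. $\square$

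With this step available, the algorithm of [1] reads as follows.

*Algorithm 1.* The input consists of $\mathbf G$, generators $\mathbf C$ and $\mathbf K$ marking $C$ and $K$, and the event sets of the supervisors.

1. Put $\mathbf K_0:=\mathbf K$ and $j:=0$.
2. Put $\mathbf K_{j,1}:=\mathbf K_j$.
3. For $i=1,\dots,N$, compute a minimal generator $\mathbf K_{j,i+1}$ marking $S_i(L_m(\mathbf K_{j,i}))$. Put $\mathbf K_{j+1}:=\mathbf K_{j,N+1}$. If it is isomorphic to $\mathbf K_j$, output it as $\mathbf K^\uparrow$. Otherwise increase $j$ by one and return to Step 2.

(In [1] a round ends at $\mathbf K_{j,N}$. The index must be $N+1$ for the last supervisor to be used.)

**Theorem 2.** Let $K\subseteq C\subseteq L_m(\mathbf G)$ be given by generators. Every step of Algorithm 1 is effective, and whenever the algorithm halts, its output satisfies $L_m(\mathbf K^\uparrow)=\sup\mathcal O(K,C)$.

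*Proof.* The steps are effective by Proposition 2. Put $M=\sup\mathcal O(K,C)$. Since $M$ is $i$-observable, $M\subseteq H$ implies $M\subseteq S_i(H)\subseteq H$. The computed languages therefore form a descending chain between $K$ and $M$. If a round ends where it began, all languages in that round coincide. The output language is then $i$-observable for every $i$, so it is also contained in $M$. $\square$

This completes the proof of the main result. The next two remarks are not used in it.

**Remark 2.** Avoiding successive approximation in Proposition 2 matters under Definition 1, where only controllable events are tested. Repeatedly deleting the strings with a prefix that violates (1) may fail to stop, even for one supervisor. Let $a$ be observable and uncontrollable, and $e$ unobservable and controllable. Take
$$L_m(\mathbf G)=C=\overline{a^*eae},\qquad H=C\setminus e\Sigma^*.$$
Pass $k\geq 1$ deletes exactly the strings beginning with $a^ke$, because $a^{k-1}eae$ is already missing and $a^k$ looks like $a^{k-1}ea$.

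**Remark 3.** Algorithm 1 halts if $N=1$, since $S_1$ is idempotent, and if $K$ is finite, since the chain descends. For prefix-closed $K$ it is also correct in the limit:
$$\bigcap_jL_m(\mathbf K_j)=\sup\mathcal O(K,C).$$
Indeed, (1) depends only on $\overline X$, so $S_i$ maps closed languages to closed languages. Among closed languages, (1) is preserved by intersection. For each $i$, the limit is the intersection of the closed $i$-observable languages $L_m(\mathbf K_{j,i+1})$. It thus belongs to $\mathcal O(K,C)$, and it contains $M$ by the proof above.

## IV. A Doubling Plant

We show that the halting proviso in Theorem 2 is unavoidable. The example uses two projections of one regular language to relate different strings, a device familiar from undecidability proofs such as that of Tripakis [7].

Let $\Sigma=\{a,b,d\}$. Both supervisors control all events, while $\Sigma_{o,1}=\{a,d\}$ and $\Sigma_{o,2}=\{b,d\}$. For $k\ge1$ put
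$$p_k:=(ab)^kd,\qquad q_k:=(aab)^kd.$$
Let $L$ be the prefix closure of the set of all these strings. Then $L=L(\mathbf G)=L_m(\mathbf G)$ for the following plant, with initial state 0 and all states marked.

| state | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $a$ | 1 | 4 | 3 | – | – | 6 | 4 | – |
| $b$ | – | 2 | – | 2 | 5 | – | – | – |
| $d$ | – | – | 7 | – | – | 7 | – | – |

The specification $K:=L\setminus\{p_1\}$ is regular and prefix-closed. The ambient language $C$ may be either $K$ or $L$.

**Proposition 3.** For these data,
$$\sup\mathcal O(K,C)=L\setminus B,\qquad B:=\{p_k,q_k\mid k=1,2,4,8,\dots\}.$$
This language is not regular, and Algorithm 1 does not halt.

*Proof.* The projections are
$$P_1p_k=a^kd,\qquad P_1q_k=a^{2k}d,\qquad P_2p_k=P_2q_k=b^kd.\tag{4}$$
Let $X\in\mathcal O(K,C)$. All the strings $(ab)^k$ and $(aab)^k$ with $k\ge1$ lie in $D_d$. By (1) for supervisor 2, $p_k\notin\overline X$ implies $q_k\notin\overline X$. By (1) for supervisor 1, $q_k\notin\overline X$ implies $p_{2k}\notin\overline X$. Since $p_1\notin\overline X$, we obtain $X\subseteq L\setminus B$.

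Conversely, $L\setminus B$ is a prefix-closed sublanguage of $K$. By (4), two strings of $L$ that agree under $P_1$ or under $P_2$ are both in $B$ or both outside it. So $L\setminus B$ satisfies (1) for both supervisors.

If $L\setminus B$ were regular, $B$ would be too. But $B$ is infinite and the lengths of its strings have unbounded gaps, contradicting the pumping lemma. By Theorem 2, Algorithm 1 can have no output. $\square$

The termination argument in [1] supposes that each step only deletes states or transitions from $\mathbf K$. However, the routine of [2] first refines the generator to suit the current projection, and this can add states. When two projections alternate, there need be no fixed finite generator on which all deletions take place.

The example is unaffected by the convention in Remark 1: that convention is more demanding, and $L\setminus B$ still satisfies it by the second paragraph of the proof. The example also applies to Algorithm 2 of [1], which adds controllability and $L_m(\mathbf G)$-closedness. Our $K$ already has both properties, so that algorithm calls Algorithm 1 with $C=K$, and the call never returns.

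## V. Conclusions

We have given a self-contained proof that the supremal relatively coobservable sublanguage exists and that, for regular data, the round-robin algorithm has effective steps and returns this sublanguage whenever it halts. The one substantial step is an exchange of continuations between strings of equal type. With two supervisors the supremal sublanguage can be nonregular, so any guarantee of termination requires further hypotheses.

## Appendix: The Single-Supervisor Step in Exponential Time

The search in Proposition 2 was chosen for brevity and takes doubly exponential time. Here we compute $S=S_i(H)$ in time polynomial in $|\Sigma|$ and $3^n$, by a subset construction that also tracks strings already disabled.

Write $P=P_i$. Let $Y$ be the state set of the product in Section III, $y_0$ its initial state, and $ys$ the state reached from $y$ by $s$. Let $Y_H\subseteq Y$ recognize $H$. Let $Y_\sigma\subseteq Y$ recognize $D_\sigma$ if $\sigma\in\Sigma_{c,i}$, and put $Y_\sigma=\emptyset$ otherwise. Below, $a$ denotes an observable event and $u$ an unobservable string.

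*Policies.* A *policy* $f$ assigns a set of events to each observation $v\in\Sigma_{o,i}^*$. Let $L(f)$ consist of the strings $w$ such that $\sigma\in f(Ps)$ whenever $s\sigma\le w$. With $f^a(v):=f(av)$, we have
$$uaw\in L(f)\iff ua\in f(\epsilon)^*\text{ and }w\in L(f^a).\tag{5}$$

A *position* is a pair $x=(U,V)$ with $V\subseteq U\subseteq Y$; there are $3^n$ of them. A *demand* of $f$ at $x$ is a triple $(y,s,\sigma)$ with $y\in U$, $\sigma\in f(Ps)$ and $ys\in Y_\sigma$. It is *met* if $y\notin V$ and some $w$ satisfies $s\sigma w\in L(f)$ and $ys\sigma w\in Y_H$. The policy is *valid at $x$* if all its demands there are met.

Put $x_0=(\{y_0\},\emptyset)$. If $f$ is valid at $x_0$, then $H\cap L(f)$ is $i$-observable, since the premise of (1) makes $(y_0,r',\sigma)$ a demand. Conversely, the policy
$$f_S(v):=\{\sigma\mid s\sigma\in\overline S\text{ for some }s\text{ with }Ps=v\}$$
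satisfies $S\subseteq L(f_S)$, and is valid at $x_0$ by (1).

For $\Gamma\subseteq\Sigma$, define the position $x[\Gamma,a]=(U',V')$ by
$$U'=\{yua\mid y\in U\},\qquad V'=\{yua\mid y\in U,\ (y\in V\text{ or }ua\notin\Gamma^*)\},$$
where $u$ ranges over all unobservable strings. Then
$$f\text{ valid at }x,\quad f(\epsilon)\subseteq\Gamma\quad\Longrightarrow\quad f^a\text{ valid at }x[\Gamma,a].\tag{6}$$
To see this, take a demand $(y',s,\sigma)$ of $f^a$. Every representation $y'=yua$ with $y\in U$ gives a demand $(y,uas,\sigma)$ of $f$. As that demand is met, $y\notin V$, and (5) gives both $ua\in\Gamma^*$ and the required continuation for $f^a$. Since this holds for every representation, $y'\notin V'$.

*Procedure.* A table $g$, assigning a set of events to each position, defines policies $g_x$ by
$$g_x(\epsilon)=g(x),\qquad (g_x)^a=g_{x[g(x),a]}.$$
Start with $g(x)=\Sigma$ for all $x$. While some $g_x$ has an unmet demand $(y,u,\sigma)$ at $x$ with $u$ unobservable, delete $\sigma$ from $g(x)$.

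*Correctness.* We maintain the invariant that $f(\epsilon)\subseteq g(x)$ whenever $f$ is valid at $x$. By (6) and induction on $|v|$, the invariant implies $f(v)\subseteq g_x(v)$ for all $v$, and hence $L(f)\subseteq L(g_x)$. If $\sigma$ belonged to $f(\epsilon)$, the unmet demand $(y,u,\sigma)$ of $g_x$ would thus be an unmet demand of $f$. So each deletion preserves the invariant. In particular, $S\subseteq L(f_S)\subseteq L(g_{x_0})$ throughout.

At termination, every demand $(y,s,\sigma)$ of every $g_x$ at $x$ is met, by induction on $|Ps|$. The case $Ps=\epsilon$ is the stopping condition. Otherwise write $s=uas'$ and $x'=x[g(x),a]=(U',V')$. By induction, the demand $(yua,s',\sigma)$ of $g_{x'}$ at $x'$ is met. From $yua\notin V'$ we get $y\notin V$ and $ua\in g(x)^*$, and (5) supplies the continuation. Hence $H\cap L(g_{x_0})$ is $i$-observable. As it contains $S$, it equals $S$.

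*Cost.* Form a generator on the $n3^n$ pairs $(y,x)$, marking those with $y\in Y_H$. An event $\sigma\in g(x)$ leads to $(y\sigma,x)$ if it is unobservable, and to $(y\sigma,x[g(x),\sigma])$ otherwise. Started at $(y_0,x_0)$, this generator marks $H\cap L(g_{x_0})$.

A demand $(y,u,\sigma)$ is met exactly when $y\notin V$, $u\in g(x)^*$, and a marked state is reachable from the $\sigma$-successor of $(yu,x)$. This depends on $u$ only through the state $yu$ and one bit, so an unmet demand can be found by graph search. There are at most $|\Sigma|3^n$ deletions, which gives the stated bound.
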